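# Worst-Case Risk of Low Rank and Differential Smoothness Recovery under Stable Sampling: The Critical Dimension Is Four

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Low Rank and Differential Smoothness (LRDS) method of Mao, Qiu, Li and Gu recovers a spatio-temporal signal on $N$ sites by combining a nuclear norm with a quadratic penalty on temporal differences. On every connected graph, we determine up to constants its optimally tuned worst-case risk over signals of bounded rank and bounded differential variation. The noise is Gaussian, and the data are complete or sampled by a stable mask of fixed density. LRDS is minimax optimal on graphs of spectral dimension $d<4$. For the least favorable rank, record length and noise level, it loses a factor of order $(\log N)^{1/6}$ when $d=4$ and $N^{(d-4)/(7d-4)}$ when $d>4$. The largest loss over all graphs has order $N^{1/7}$. The lower bounds hold even when both parameters are chosen with knowledge of the signal and the noise. The results follow from bounds for a nuclear norm plus any quadratic spectral penalty that is monotone in graph frequency and in temporal frequency. Under the same sampling conditions, a subspace constraint restores minimax optimality on every graph.**

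***Index Terms*—spatio-temporal signal, graph signal, nuclear norm, differential smoothness, minimax risk, lower bound**

## I. Introduction

### A. Motivation

Measurements at $N$ sites and $M$ time instants form a matrix. This matrix often has low rank, and its temporal differences often vary slowly over a graph of the sites. LRDS [1] uses one convex penalty for each property, and in the experiments of [1] it generally outperforms either penalty alone.

The available theory does not explain this gain. The error bound in [1, Proposition 2] is never smaller than the Frobenius norm of the noise, so it certifies no noise reduction. This paper asks how far that bound can be improved, and whether adding the two penalties extracts all the information in the two priors. The answer depends on the graph.

### B. Related Works

Differential smoothness was introduced in [2]. Error analysis similar to that of [1] appears in [3] for a spatial penalty.

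The closest statistical work is by Koltchinskii and Rangel [4], on symmetric low-rank kernels that are smooth on a graph. They prove minimax lower bounds and attain them, up to logarithms, with a nonconvex estimator. They also attain them with a nuclear norm plus a Sobolev penalty, under a low-coherence assumption on the signal. Their sampling model allows much sparser data than ours. Alquier and Marie [5] obtain rates for low-rank smooth time series by matrix factorization. We know of no published matching upper and lower bounds for the LRDS estimator itself.

The risk of the nuclear norm alone is studied in [6]. Bellec [7] bounds convex estimators from below by showing that a weak penalty passes noise and a strong one creates bias. Our lower bound follows this principle. Oymak et al. [8] show that, in noiseless recovery, combining norms often needs as many measurements as the best single norm.

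Dimension four is also the threshold in analyses of static Laplacian smoothing [9], [10]. There it concerns the variance of a linear smoother. Here the linear smoother is optimal on every graph for complete data of unrestricted rank, and the threshold concerns the ability to exploit rank.

### C. Contributions

We consider Gaussian noise and signals of rank at most $k$, with no coherence assumption.

1. We bound the error from above and below for every penalty that is monotone in both frequencies (Propositions 1 and 2). This includes product penalties, additive space and time penalties as in [11], and the Sobolev penalty of [12].
2. For LRDS the bounds match on every connected graph (Proposition 4). The risk differs from the minimax risk through one explicit term, an $\ell_4$ norm of temporal bandwidths.
3. We deduce the critical dimension and the sharp losses stated in the abstract (Proposition 5). The loss is always $O(k)$, so it is unbounded only for growing rank.
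4. For complete data and $M\ge N$, the largest gain of LRDS over the better of its two penalties has order $N^{1/3}$ (Proposition 7).

Items 2 and 3 hold for complete data and for masks satisfying Assumption 1. This includes uniform sampling at a fixed rate when the variation is small relative to the noise (Proposition 6). We do not determine the dependence on a vanishing sampling rate. The tunings in the upper bounds use the class parameters and the noise level.

Section II fixes the model. Section III proves the general bounds, and Section IV gives the minimax benchmark. Section V analyzes LRDS, Section VI compares it with related methods, and Section VII concludes.

## II. Preliminaries

### A. Signal Model and Recovery Method

Let $N,M\ge2$. Let $L$ be the Laplacian of a connected weighted graph, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ and orthonormal eigenvectors $u_i$. Let $D$ be the $M\times(M-1)$ temporal difference matrix. The eigenvalues of $DD^\mathsf T$ are $\nu_j=4\sin^2(\pi(j-1)/2M)$. Its eigenvectors are $v_1(t)=M^{-1/2}$ and $v_j(t)=\sqrt{2/M}\cos(\pi(j-1)(t-\frac12)/M)$ for $j\ge2$. Concavity of the sine gives
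$$\frac{2(j-1)}M\le\sqrt{\nu_j}\le\frac{\pi(j-1)}M,\qquad \nu_{j+1}\le4\nu_j\quad(j\ge2).\tag{1}$$

Fix a mask $J\in\{0,1\}^{N\times M}$, and let $\mathcal J$ be the orthogonal projector that keeps the sampled entries. We observe
$$Y=\mathcal JX+Z,\qquad Z=\mathcal JV,$$
where $V$ has independent $\mathcal N(0,\sigma^2)$ entries and $\sigma>0$.

All signal and noise matrices are henceforth written in the joint frequency basis, so $X_{ij}$ means $u_i^\mathsf TXv_j$. Entrywise products $\circ$ refer to this basis. The symbols $\|\cdot\|$, $\|\cdot\|_4$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the operator, Schatten-4, Frobenius and nuclear norms. Constants $c,C>0$ are absolute unless stated otherwise.

A *profile* is an array $\omega_{ij}$ that is nondecreasing in each index, with $\omega_{11}=0$. Put $\mathcal LX=\omega\circ X$ and $S(X)=\langle X,\mathcal LX\rangle$. For $1\le k\le\min(N,M)$ and $\delta>0$, the signal class is
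$$\mathcal F=\{X:\operatorname{rank}X\le k,\ S(X)\le\delta\}.$$
For $\alpha,\mu\ge0$, the estimator is any
$$X^*_{\alpha,\mu}\in\arg\min_A\ \tfrac12\|\mathcal JA-Y\|_F^2+\tfrac\alpha2S(A)+\mu\|A\|_*.\tag{2}$$
LRDS is the case $\omega_{ij}=\lambda_i\nu_j$, in which $S(X)=\operatorname{tr}(D^\mathsf TX^\mathsf TLXD)$.

The stability of the mask is measured by
$$\kappa(\alpha)=\lambda_{\min}(\mathcal J+\alpha\mathcal L)\in[0,1],$$
which is nondecreasing in $\alpha$. Condition (25) of [1], with constant $\gamma$, implies $\kappa(\alpha)\ge4(1-\gamma)$.

### B. Spectral Counts

Fix a level $a>0$. The *band* is $\Gamma=\{(i,j):a\omega_{ij}\le1\}$. Its *hook* consists of its cells with $\min(i,j)\le k$. Define
$$h=|\text{hook}|,\qquad m=\max\{i\le k:(i,i)\in\Gamma\},\qquad\tau=\max_\Gamma\omega_{ij}.$$
The hook lies in the union of the first $m$ rows and the first $m$ columns. If $m<k$, so does all of $\Gamma$. A cell $(i,j)\in\Gamma$ outside the hook forces at least $k\max(i,j)$ cells into the hook. Hence
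$$\max(i,j)\le h/k\quad\text{for every cell of $\Gamma$ outside the hook.}\tag{3}$$

Let $W$ have entries $w_{ij}=(1+a\omega_{ij})^{-1}$. With $K$ ranging over the positive integers, set
$$T(K)=\sum_{\max(i,j)>K}w_{ij}^2,\qquad g=\min_K\{mK+T(K)\},\qquad g^-=\max\{h,(a\tau)^2g\}.$$
Since $h\le2mK+4T(K)$, we have $g^-\le4g$. We display the argument $a$ when needed.

### C. Reduction to Complete Data

Let $X^c$ solve (2) with the data term replaced by $\frac12\|A-X-Z\|_F^2$. Write $E=X^c-X$ and $E^*=X^*_{\alpha,\mu}-X$.

**Lemma 1.** *We have $\|E\|_F\le2\|E^*\|_F$ and $\kappa(\alpha)\|E^*\|_F\le2\|E\|_F$. The same holds if both problems are restricted to a linear subspace.*

*Proof.* Put $\Delta=E^*-E$. Subtracting the optimality conditions and using monotonicity of the subdifferential gives
$$\langle\mathcal JE^*-E,\Delta\rangle+\alpha S(\Delta)\le0.$$
Now $\mathcal JE^*-E=\Delta-(I-\mathcal J)E^*=\mathcal J\Delta-(I-\mathcal J)E$. The first expression yields $\|\Delta\|_F\le\|E^*\|_F$. The second yields $\kappa(\alpha)\|\Delta\|_F\le\|E\|_F$. ∎

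The optimality condition for the unrestricted $X^c$ is
$$E+\alpha\mathcal LE+G=Z-\alpha\mathcal LX.\tag{4}$$
Here $\|G\|\le\mu$, and $G^\mathsf T\xi_l=\mu\zeta_l$ for each nonzero term of the singular value decomposition $X^c=\sum_ls_l\xi_l\zeta_l^\mathsf T$, where $s_1\ge s_2\ge\cdots$.

We use one Gaussian estimate. A block of $V$ of size at most $K\times K$ has norm greater than $\sigma(2\sqrt K+x)$ with probability at most $e^{-x^2/2}$ [13]. Also, $Z=\mathbb E[V\mid Z]$, so convex functions have no larger mean at $Z$ than at $V$. Clipping the singular values of such a block $Z_0$ of $Z$ at $2\sigma\sqrt K$ therefore changes it, in mean squared Frobenius norm, by at most
$$K\,\mathbb E\big(\|Z_0\|-2\sigma\sqrt K\big)_+^2\le2\sigma^2K.\tag{5}$$

## III. Recovery under a Monotone Spectral Penalty

### A. Upper Bound

The usual comparison of objective values charges high-frequency noise at $\sum w_{ij}$. A sharp result requires $\sum w_{ij}^2$. To obtain it, we regard the nuclear norm as a data-dependent quadratic penalty, as in [14]. Each column then passes through its own random linear filter, and these filters are ordered.

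The next lemma controls such a family. It is a form of the boundedness of triangular truncation on Schatten classes [15], for which we give a direct proof.

**Lemma 2.** *Let $I\succeq Q_1\succeq\dots\succeq Q_n\succeq0$. If $A=[a_1,\dots,a_n]$ and $\tilde A=[Q_1a_1,\dots,Q_na_n]$, then $\|\tilde A\|_4\le\sqrt2\|A\|_4$.*

*Proof.* Put $\Delta_l=Q_l-Q_{l+1}$, with $Q_{n+1}=0$. Let $U$ have $(l,j)$ block $\Delta_l^{1/2}a_j$ for $l\ge j$, and zero otherwise. Then $\tilde A=[\Delta_1^{1/2},\dots,\Delta_n^{1/2}]U$, and the first factor is a contraction. For $j\le j'$,
$$(U^\mathsf TU)_{jj'}=a_j^\mathsf TQ_{j'}a_{j'}=(A^\mathsf T\tilde A)_{jj'}.$$
Thus $\|\tilde A\|_4^4\le\|U^\mathsf TU\|_F^2\le2\|A^\mathsf T\tilde A\|_F^2\le2\|A\|_4^2\|\tilde A\|_4^2$. ∎

Given $K$, write $A=A_{\rm lo}+A_{\rm hi}$, where $A_{\rm lo}$ keeps the entries with $i,j\le K$.

**Lemma 3.** *Let $\operatorname{rank}X\le n$ and $\mu>0$. Let $Z$ be any matrix with $\|Z_{\rm lo}\|\le\mu/16$. Then*
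$$\|E\|_F\le C\big(\mu\sqrt n+\sqrt{\alpha S(X)}+\|E_{\rm hi}\|_F\big).$$

*Proof.* *Step 1: linearization.* By the Eckart–Young theorem, $\sum_{l>n}s_l^2\le\|E\|_F^2$. Set
$$H=\sum_{0<s_l\le32\mu}\frac{s_l}\mu\,\xi_l\xi_l^\mathsf T,\qquad\text{so that}\qquad HG=\sum_{0<s_l\le32\mu}s_l\xi_l\zeta_l^\mathsf T.$$
Let $\mathcal U$ be spanned by the columns of $X$ and the $\xi_l$ with $s_l>32\mu$. Let $P_0$ project onto the coordinates $i>K$, let $P_1$ project onto $(I-P_0)\mathcal U$, and put $\Pi=I-P_0-P_1$. Then
$$q:=\operatorname{rank}P_1\le2n+\|E\|_F^2/(32\mu)^2.$$
Since $\Pi$ annihilates $\mathcal U$, we have $\Pi E=\Pi HG$.

Define $\tilde H=\Pi H\Pi$ and $B=P_1+(I+\tilde H)^{-1}\tilde H$. Then $0\preceq B\preceq I$ and $BP_0=0$. Using $\tilde HG=\Pi E-\Pi H(P_0+P_1)G$, we obtain
$$B(E+G)=(I-P_0)E+P_1G-(I+\tilde H)^{-1}\Pi H(P_0+P_1)G.$$
Polar decomposition gives $\Pi H^{1/2}=\tilde H^{1/2}O_0$ for a contraction $O_0=\Pi O_0$. The contraction $O=(I+\tilde H)^{-1/2}O_0$ satisfies $P_1O=0$ and $(I+\tilde H)^{-1}\Pi H=B^{1/2}OH^{1/2}$. Therefore
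$$(I-P_0)E=B(E+G)+B^{1/2}(F_0+F_1),\tag{6}$$
where $F_0=OH^{1/2}P_0G$ and $F_1=(OH^{1/2}-I)P_1G$.

*Step 2: sizes of the terms.* We have $\|F_1\|_F^2\le33q\mu^2$. The $l$th largest eigenvalue of $\tilde H$ is at most $s_l/\mu$, so $\mu^2\|B\|_F^2\le(q+n)\mu^2+\|E\|_F^2$. Hence
$$\|F_1\|_F\le12\mu\sqrt n+\tfrac14\|E\|_F,\qquad\chi:=\mu\|B\|_F\le2\mu\sqrt n+2\|E\|_F.\tag{7}$$

Next, $HG=X^cP'$ for an orthogonal projector $P'$. So $P_0HG$ has operator norm at most $32\mu$, and it lies within Frobenius distance $\|E_{\rm hi}\|_F$ of $P_0XP'$, which has rank at most $n$. It follows that
$$\|P_0HG\|_F\le\eta:=32\mu\sqrt n+\|E_{\rm hi}\|_F.$$
Since $(HG)(HG)^\mathsf T=\mu^2H^2$,
$$\|F_0\|_4^2\le\mu^2\|P_0HP_0\|_F\le\mu\|P_0HG\|_F\le\mu\eta.\tag{8}$$

*Step 3: solving by columns.* Let $\Lambda_j=\alpha\operatorname{diag}(\omega_{1j},\dots,\omega_{Nj})$. These matrices are nondecreasing in $j$ and commute with $P_0$. Let $e_j,z_j,x_j,f_j$ be the columns of $(I-P_0)E$, $Z$, $X$ and $F_0+F_1$. Substituting (4) into (6) and solving gives
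$$e_j=B^{1/2}Q_j\big(B^{1/2}z_j-B^{1/2}\Lambda_jx_j+f_j\big),\qquad Q_j=(I+B^{1/2}\Lambda_jB^{1/2})^{-1}.$$

The $Q_j$ satisfy the hypothesis of Lemma 2. Also $\|Q_jB^{1/2}\Lambda_j^{1/2}\|\le1$, so the terms containing $x_j$ have total Frobenius norm at most $\sqrt{\alpha S(X)}$. For $j\le K$, the vector $B^{1/2}z_j$ is a column of $B^{1/2}Z_{\rm lo}$. Hölder's inequality, Lemma 2 and (8) now give
$$\begin{aligned}\|E_{\rm lo}\|_F&\le\sqrt{\alpha S(X)}+\|F_1\|_F+\sqrt2\,\|B^{1/2}\|_4\,\|B^{1/2}Z_{\rm lo}+F_0\|_4\\&\le\sqrt{\alpha S(X)}+\|F_1\|_F+\tfrac{\sqrt2}{16}\chi+\sqrt{2\chi\eta}\\&\le\sqrt{\alpha S(X)}+\|F_1\|_F+\tfrac18\chi+16\eta.\end{aligned}$$
By (7), the coefficient of $\|E\|_F$ on the right is at most $1/2$. Add $\|E_{\rm hi}\|_F$ to both sides and rearrange. ∎

**Proposition 1.** *For any profile and level $a$ with $\kappa(a)>0$, let $K_0$ attain the minimum defining $g(a)$. With $\alpha=a$ and $\mu=32\sigma\sqrt{2K_0}$,*
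$$\sup_{X\in\mathcal F}\mathbb E\|X^*_{\alpha,\mu}-X\|_F^2\le C\kappa(a)^{-2}\big(a\delta+\sigma^2g(a)\big).$$

*Proof.* By Lemma 1 it suffices to bound $E$. Take $K=2K_0$. The proximal map $X+Z\mapsto X^c$ is 1-Lipschitz, which permits two modifications of the data.

First, clip the singular values of $Z_{\rm lo}$ at $\mu/16$. By (5), this costs $C\sigma^2K$ in mean square. Second, if $m<k$, set $X_{ij}=0$ whenever $i,j>m$. These cells lie outside $\Gamma$, so the cost is $Ca\delta$, and $S(X)$ does not increase. We may thus apply Lemma 3 with $n=2m$.

Equation (4) reads $E=W\circ(Z-G-a\mathcal LX)$. We have
$$\mathbb E\|W\circ Z_{\rm hi}\|_F^2\le\sigma^2T(K_0),\qquad\|W\circ a\mathcal LX\|_F^2\le a\delta.$$
Every row and column of $G$ has norm at most $\mu$. With nonexistent entries read as zero, monotonicity gives
$$\|W\circ G_{\rm hi}\|_F^2\le\mu^2\Big(\sum_iw_{i,K+1}^2+\sum_jw_{K+1,j}^2\Big)\le\frac{2\mu^2T(K_0)}{K_0}.$$
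Thus $\mathbb E\|E_{\rm hi}\|_F^2\le C(a\delta+\sigma^2T(K_0))$, and Lemma 3 finishes the proof. ∎

### B. Lower Bound for Every Tuning

**Proposition 2.** *Suppose every site is observed at least $pM$ times, where $0<p\le1$. For any profile and level $a$, put $R=\min\{a\delta,\sigma^2g^-(a)\}$. There is a fixed $X\in\mathcal F$ such that*
$$\inf_{\alpha,\mu\ge0}\|X^*_{\alpha,\mu}-X\|_F^2\ge cpR$$
*with probability at least $\max\{1/24,\ 1-2e^{-cpR/\sigma^2}\}$.*

*Proof.* *Step 1: the signal.* Choose a cell of $\Gamma$ at which $\omega_{ij}=\tau$. Choose $m-1$ further cells in $\{1,\dots,m\}^2\subseteq\Gamma$, so that no two of the $m$ cells share a row or column. Let $X$ equal $\sqrt{R/2+R/2m}$ on the first cell, $\sqrt{R/2m}$ on the others, and zero elsewhere. Then $X$ has rank $m$, and
$$\|X\|_F^2=R,\quad\|X\|_*\ge\sqrt{mR/2},\quad\tfrac12\tau R\le S(X)\le\delta,\quad\|\mathcal LX\|_F\le\tau\sqrt R.$$

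*Step 2: small error forces weak penalties.* Put $\epsilon=\sqrt p/110$. Suppose that $\langle Z,X\rangle\le\epsilon R$, and that $\|E\|_F\le\epsilon\sqrt R$ for some $\alpha,\mu$.

Let $X_m$ be a best rank-$m$ approximation of $X^c$. Then $\langle G,X_m\rangle=\mu\|X_m\|_*$. Also $\|X_m-X\|_F\le2\|E\|_F$, so $\|X_m-X\|_*\le2\sqrt{2m}\|E\|_F$. Consequently,
$$\langle G,X\rangle\ge\mu\big(\|X\|_*-6\sqrt m\|E\|_F\big)\ge\tfrac12\mu\sqrt{mR}.$$
Moreover, $\langle\mathcal LX^c,X\rangle\ge S(X)-\|E\|_F\|\mathcal LX\|_F\ge\tau R/4$. Pairing (4) with $X$ gives $\frac14\alpha\tau R+\frac12\mu\sqrt{mR}\le2\epsilon R$. Hence
$$\alpha\tau\le8\epsilon<1,\qquad m\mu^2\le16\epsilon^2R.\tag{9}$$
Using (4) again, every array with $0\le\Phi_{ij}\le(1+\alpha\omega_{ij})^{-1}$ satisfies
$$\|\Phi\circ Z\|_F\le9\epsilon\sqrt R+\|\Phi\circ G\|_F.\tag{10}$$
By (9), $(1+\alpha\omega_{ij})^{-1}$ is at least $1/2$ on $\Gamma$, and at least $a\tau w_{ij}$ everywhere.

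*Step 3: a test array.* We construct an admissible $\Phi$ that is nonincreasing along each row, does not depend on $\alpha,\mu,Z$, and satisfies
$$R\le8\sigma^2\|\Phi\|_F^2,\qquad\|\Phi\circ G\|_F\le8\epsilon\sigma\|\Phi\|_F.\tag{11}$$

If $R\le2\sigma^2h$, take half the indicator of the hook. Then $\|\Phi\|_F^2=h/4$ and $\|\Phi\circ G\|_F^2\le m\mu^2/2$, which proves (11).

Otherwise $R\le\sigma^2(a\tau)^2g$ and $g>2h\ge2m$. Put $K=\lfloor g/2m\rfloor\ge g/4m$. The definition of $g$ implies $T(K)\ge g/2$.

Suppose the cells with $j>K$ contribute at least half of $T(K)$. Take $\Phi_{ij}=a\tau w_{i,\max(j,K)}$. Then $\|\Phi\|_F^2\ge(a\tau)^2g/4$. Each row attains its maximum at least $K$ times, so
$$\|\Phi\circ G\|_F^2\le\mu^2\|\Phi\|_F^2/K\le64\epsilon^2\sigma^2\|\Phi\|_F^2.$$
In the remaining case the cells with $i>K$ contribute at least half. Take $\Phi_{ij}=a\tau w_{\max(i,K),j}$ and argue with columns.

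Equations (10) and (11) yield
$$\|\Phi\circ Z\|_F\le34\epsilon\sigma\|\Phi\|_F.\tag{12}$$

*Step 4: the noise violates (12).* For every real $x$, $\cos^2x+\cos^22x\ge7/16$. Apply this with $x=l\vartheta$ for $1\le l\le(b-1)/2$. Each multiple of $\vartheta$ is used at most twice, so
$$1+2\sum_{l=1}^{b-1}\cos^2l\vartheta\ge1+\tfrac7{32}(b-2)\ge b/5.$$
Thus $\sum_{j\le b}v_j(t)^2\ge b/5M$ for all $t$ and $b\le M$. It follows that
$$\sum_{j\le b}\mathbb EZ_{ij}^2=\sigma^2\sum_{J_{nt}=1}u_i(n)^2\sum_{j\le b}v_j(t)^2\ge p\sigma^2b/5.$$
Since the rows of $\Phi$ are nonincreasing, $Q=\|\Phi\circ Z\|_F^2$ has mean at least $p\sigma^2\|\Phi\|_F^2/5$. The event $Q\ge\mathbb EQ/2$ therefore contradicts (12). On the intersection of this event with $\{\langle Z,X\rangle\le\epsilon R\}$, every tuning has $\|E\|_F>\epsilon\sqrt R$. Lemma 1 transfers this bound to $E^*$.

It remains to bound the probability of the intersection. The variable $Q$ is a sum of independent $\chi_1^2$ variables with weights in $[0,\sigma^2]$. Hence $\mathbb EQ^2\le3(\mathbb EQ)^2$, and the Paley–Zygmund inequality gives $\Pr(Q\ge\mathbb EQ/2)\ge1/12$. The symmetry $Z\mapsto-Z$ gives the bound $1/24$. The other bound follows from (11), the Gaussian tail of $\langle Z,X\rangle$, and the estimate $\Pr(Q<\mathbb EQ/2)\le e^{-\mathbb EQ/16\sigma^2}$ from [16, Lemma 1]. ∎

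**Remark 1.** The two propositions match unless the profile has large gaps. Let $\omega_+$ be its smallest positive value, and suppose consecutive distinct positive values have ratio at most $A$. For $a\le1/\omega_+$, either $a\tau\ge1/A$, or $\Gamma$ is the whole array and $g\le h$. Hence $g^-\ge g/A^2$. Put $\Psi_\omega=\inf_a\{a\delta+\sigma^2g(a)\}$, and apply Proposition 2 at $a=\Psi_\omega/2\delta$. For complete data, the optimally tuned risk lies between $cA^{-2}\Psi_\omega$ and $C\Psi_\omega$ whenever $\Psi_\omega\le\delta/\omega_+$. For LRDS, neither restriction will be needed.

## IV. Band-Constrained Recovery and the Minimax Risk

Let $\mathcal R_\star$ be the minimax mean squared Frobenius error over $\mathcal F$, among all estimators based on $Y$. Put $K=\lfloor h/k\rfloor$. Let $\mathcal B$ be the space of matrices supported on the union of the hook and the square $\{i,j\le K\}$.

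**Proposition 3.** *For every profile, mask and level $a$,*
$$\mathcal R_\star\ge c\min\{a\delta,\sigma^2h\}.$$
*If $\kappa(a)>0$, then problem (2) restricted to $\mathcal B$, with $\alpha=a$ and $\mu=2\sigma\sqrt K$, has worst-case risk at most $C\kappa(a)^{-2}(a\delta+\sigma^2h)$.*

*Proof.* Either the first $k$ rows or the first $k$ columns contain $n\ge h/2$ cells of $\Gamma$. Put independent random signs of amplitude $\min\{\sigma,\sqrt{a\delta/n}\}$ on these cells. Every resulting matrix belongs to $\mathcal F$. Even with complete data, each sign has Bayes error probability at least $\Pr(\mathcal N(0,1)>1)$. This proves the lower bound.

For the upper bound we use the standard decomposition argument for the nuclear norm [17]. Let $X'$ be the projection of $X$ onto $\mathcal B$. Its part in the square has rank at most $k$, and the rest has rank at most $2k$. By (3), $\|X-X'\|_F^2\le a\delta$. Also $S(X')\le\delta$.

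Write the projection of $Z$ onto $\mathcal B$ as $Z_1+Z_2$, where $Z_1$ is the square block with its singular values clipped at $\mu$. By (5), $\mathbb E\|Z_2\|_F^2\le3\sigma^2h$. Let $X'+\Delta$ be the restricted complete-data solution. Comparing its objective with that of $X'$ gives
$$\tfrac12\|\Delta\|_F^2\le\tfrac12a\delta+\langle Z_2,\Delta\rangle+\mu\big(\|\Delta\|_*+\|X'\|_*-\|X'+\Delta\|_*\big).$$
Project $\Delta$ on both sides onto the complements of the singular spaces of $X'$, and call the result $\Delta'$. Then $\|X'+\Delta'\|_*=\|X'\|_*+\|\Delta'\|_*$ and $\operatorname{rank}(\Delta-\Delta')\le6k$. The bracket is therefore at most $2\sqrt{6k}\|\Delta\|_F$. Since $k\mu^2\le4\sigma^2h$, we get $\mathbb E\|\Delta\|_F^2\le C(a\delta+\sigma^2h)$. Apply Lemma 1. ∎

## V. Performance Analysis of LRDS

### A. The Risk on Every Graph

From now on $\omega_{ij}=\lambda_i\nu_j$. The *temporal bandwidth* of graph mode $i$ is
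$$b_i(a)=\#\{j:a\lambda_i\nu_j\le1\}.$$
Thus $M=b_1\ge\dots\ge b_N\ge1$. The two relevant counts are
$$h=\sum_{i\le k}b_i+\sum_{i>k}\min(b_i,k),\qquad\ell=\min\Big\{kM,\ k^{3/4}\Big(\sum_{i>k}b_i^4\Big)^{1/4}\Big\}.$$
Both are nonincreasing in $a$. Also $h\ge\max(N,M)$, and $h\ge kb_{k+1}$ when $k<N$. Define
$$\Psi_\star=\inf_{a>0}\{a\delta+\sigma^2h(a)\},\qquad\Psi=\inf_{a>0}\{a\delta+\sigma^2h(a)+\sigma^2\ell(a)\},$$
$$\mathcal R_{\rm LRDS}=\inf_{\alpha,\mu\ge0}\ \sup_{X\in\mathcal F}\mathbb E\|X^*_{\alpha,\mu}-X\|_F^2.$$

**Assumption 1** (stable sampling)**.** *For some $p>0$, every site is observed at least $pM$ times, and $\kappa(\Psi_\star/\delta)\ge p$.*

Complete data satisfy this assumption with $p=1$.

**Proposition 4.** *Under Assumption 1, on every connected graph,*
$$cp\,\Psi\le\mathcal R_{\rm LRDS}\le Cp^{-2}\Psi,\qquad c\,\Psi_\star\le\mathcal R_\star\le Cp^{-2}\Psi_\star.$$
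*The lower bound for LRDS also holds when $\alpha,\mu$ may depend on $X$ and $V$.*

*Proof.* We first show that $g$, $g^-$ and $h+\ell$ agree up to constants at every level. Comparing $\nu_j$ with $\nu_{b_i+1}$ and $\nu_{b_i}$ by means of (1) gives
$$w_{ij}\le\min\{1,10b_i^2/j^2\},\qquad w_{ij}\ge b_i^2/(11j^2)\quad\text{if }j\ge b_i\ge2.\tag{13}$$
In particular, $\sum_jw_{ij}\le Cb_i$.

To bound $g$ from above, take $K=\lceil(h+\ell)/k\rceil$. By (3), all band cells in rows $i\le k$ or $i>K$ belong to the hook. These rows contribute at most $Ch$ to $T(K)$. The other rows contribute nothing if $K\ge M$. If $K<M$, then $\ell<kM$, and they contribute at most
$$CK^{-3}\sum_{i>k}b_i^4=C\ell^4/(kK)^3\le C\ell.$$
Thus $g\le C(h+\ell)$.

To show $g^-\ge c(h+\ell)$, we may assume $\ell>4h$. Let $\mathcal I=\{i>k:b_i>k\}$. The other rows beyond $k$ contribute at most $(kb_{k+1})^3h\le h^4$ to $k^3\sum_{i>k}b_i^4$. Hence
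$$k^3\sum_{i\in\mathcal I}b_i^4\ge\ell^4/2.\tag{14}$$
In particular $b_{k+1}>k$, so $m=k$. Also $b_{k+1}\le h/k<M$. Applying (1) at the end of row $k+1$ of the band gives $a\tau\ge1/4$.

Consider any $K$ with $kK<\ell/4$. At least $\ell/2k$ integers $j$ lie in $(\ell/4k,\ell/k]$. All of them exceed $K$ and $b_{k+1}$, and none exceeds $M$. By (13) and (14), $T(K)\ge\ell/484$. Thus $g\ge\ell/484$, and $g^-\ge c(h+\ell)$.

At $a=2\Psi/\delta$, monotonicity gives $\sigma^2(h+\ell)\le2\Psi$. Proposition 1 then gives the upper bound. At $a=\Psi/2\delta$, the definition of $\Psi$ gives $\sigma^2(h+\ell)\ge\Psi/2$. Proposition 2 then gives the lower bound. The same choices with $\Psi_\star$ in Proposition 3 give the minimax bounds. ∎

**Remark 2.** Letting $a\to0$ shows that $\Psi\le2\sigma^2k(N+M)$. The squared bound in [1, Proposition 2] is at least the total noise energy, which has order $\sigma^2NM$ at a fixed sampling rate. Proposition 4 improves it to $\Psi$, and shows that no analysis or tuning can go further over $\mathcal F$.

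### B. The Critical Dimension

Let $\operatorname{loss}(L)$ be the supremum of $\Psi/\Psi_\star$ over $M,k,\delta,\sigma$. Say that a family of graphs has *spectral dimension* $d\in[1,\infty]$ if
$$\lambda_i\asymp\big((i-1)/N\big)^{2/d}\qquad(2\le i\le N).\tag{15}$$
The $d$-dimensional cubic grids are examples. Bounded-degree expanders have $d=\infty$.

**Proposition 5.** *Put $\rho_k=k^{-1}\sum_{i>k}(\lambda_{k+1}/\lambda_i)^2$, with $\rho_N=0$. On every connected graph,*
$$\Psi/\Psi_\star\le C\min\{k,\ 1+\rho_k^{1/6}\}\le C'N^{1/7}.\tag{16}$$
*Under (15), with constants depending only on $d$ and the constants in (15),*
$$\operatorname{loss}(L)\asymp\begin{cases}1,&d<4,\\(\log N)^{1/6},&d=4,\\N^{(d-4)/(7d-4)},&4<d<\infty,\\N^{1/7},&d=\infty.\end{cases}$$

*Proof.* For $i\ge2$, let $\beta_i(a)=M/\sqrt{a\lambda_i}$. By (1),
$$\min\{M,\beta_i/\pi\}\le b_i\le1+\beta_i/2.\tag{17}$$
Since $\ell\le kM\le kh$, the ratio in (16) is at most $k+1$.

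Now fix $a$ and put $\theta=1+\rho_k^{1/6}$. If $k=N$ or $b_{k+1}(a)=M$, then $\ell(a)\le h(a)$. Otherwise $k\beta_{k+1}(a)\le\pi h(a)$. The triangle inequality in $\ell_4$ then gives
$$\ell(\theta a)\le k^{3/4}N^{1/4}+\tfrac12\theta^{-1/2}\rho_k^{1/4}k\beta_{k+1}(a)\le C\theta h(a).$$
In both cases, evaluating at level $\theta a$ shows that $\Psi\le C\theta(a\delta+\sigma^2h(a))$. Since $\rho_k\le N/k$, this proves (16).

Under (15), $\rho_k\asymp k^{-1}\sum_{i=k}^{N-1}(k/i)^{4/d}$. This is $O(1)$ for $d<4$. It is $O(\log(eN/k))$ for $d=4$ and $O((N/k)^{1-4/d})$ for $d>4$, with matching lower bounds when $k\le N/2$. Maximizing (16) over $k$ gives the stated upper bounds.

For the lower bounds, we may assume that $d\ge4$ and $N$ is large. Take $k\le N/2$ and
$$M=N^2,\qquad a_0=k^2/\lambda_{k+1},\qquad\delta=\sigma^2M/a_0.$$
Then $\beta_{k+1}(a_0)=M/k$. By (15) and (17),
$$h(a_0)\le M+k+\frac{CM}k\sum_{i=1}^{k-1}(k/i)^{1/4}+Nk\le C'M.$$
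Hence $\Psi_\star\le C\sigma^2M$. On the other hand, (17) gives
$$\ell(\theta a_0)\ge M\min\{k,\ \pi^{-1}\theta^{-1/2}\rho_k^{1/4}\}\ge cM\min\{k,\theta\},$$
where we used $\rho_k\ge c$. By monotonicity,
$$\Psi\ge\min\{\theta a_0\delta,\ \sigma^2\ell(\theta a_0)\}\ge c\sigma^2M\min\{k,\theta\}.$$
Choose $k=\lfloor\sqrt N\rfloor$ for $d=4$. For $d>4$, choose $k=\lfloor N^{(d-4)/(7d-4)}\rfloor$, reading the exponent as $1/7$ when $d=\infty$. ∎

**Remark 3.** The fourth power comes from the temporal filter. Beyond frequency $b_i$ its gain decays as $(b_i/j)^2$, so the noise energy passed beyond $K$ is of order at most $\sigma^2b_i^4/K^3$. Moving this cutoff $K$ upward by means of the nuclear norm costs $\sigma^2kK$ in bias. The term $\ell$ balances these two costs.

### C. Sampling Strategy

The uniform strategy of [1] selects $\lceil rN\rceil$ sites uniformly at each instant, independently over time, where $0<r<1$.

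**Proposition 6.** *Suppose every edge weight is at least one. Put $s=\lceil C_0r^{-2}\log^2(MN)\rceil$, for a sufficiently large absolute $C_0$, and assume $s\le\min(N,M)$. With probability at least $1-3/(MN)$, every site is observed at least $rM/2$ times and $\kappa(s^2)\ge r/4$. On this event, Assumption 1 holds with $p=r/4$ whenever $\delta\le\Psi_\star/s^2$, and in particular whenever $\delta\le\sigma^2M/s^2$.*

*Proof.* Put $a=s^2$ and fix a site $n$. Choose a connected set of $s$ sites containing $n$. For a graph signal $x$ and any site $n'$ of this set, $x(n)^2\le2x(n')^2+2s\,x^\mathsf TLx$. Averaging over $n'$ gives $x(n)^2\le(2/s)\,x^\mathsf T(I+aL)x$. Therefore
$$\sum_iu_i(n)^2(1+a\lambda_i)^{-1}\le2/s.$$
By (13) and (17), $\sum_jw_{ij}\le C(1+M(1+a\lambda_i)^{-1/2})$. Put $\mathcal A=I+a\mathcal L$. By the Cauchy–Schwarz inequality, each diagonal entry of $\mathcal A^{-1}$ in the site-time basis satisfies
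$$\sum_{i,j}u_i(n)^2v_j(t)^2w_{ij}\le Cs^{-1/2}.\tag{18}$$

Order the sites randomly at each instant. Let $J$ take the first $\lceil rN\rceil$ sites, and let $J'$ take an independent $\operatorname{Binomial}(N,r/2)$ number of initial sites. Then $J'$ has independent Bernoulli entries, and $J'\le J$ except with probability $Me^{-rN/6}$.

We use the matrix Chernoff inequality [18]. If independent positive semidefinite matrices of size $n_0$ have norms at most $b$, and their sum has mean $\varrho I$, then the sum dominates $\varrho I/2$ except with probability $n_0e^{-\varrho/8b}$. Apply this to
$$\mathcal A^{-1/2}\big(\mathcal J'+\tfrac r2a\mathcal L\big)\mathcal A^{-1/2},$$
splitting the deterministic term into sufficiently small summands. The mean is $rI/2$, and (18) bounds the random summands. Hence $\mathcal J'+a\mathcal L\succeq rI/4$, except with probability $MNe^{-cr\sqrt s}$.

Finally, some site has fewer than $rM/2$ observations with probability at most $Ne^{-rM/8}$. Each of the three failure probabilities is at most $1/(MN)$ for large $C_0$. ∎

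**Remark 4.** In the examples of Proposition 5, $\sigma^2M/\delta=a_0\ge ck^2$ grows as a power of $N$. On unweighted grids and expanders, the stated losses therefore occur with high probability under uniform sampling at any fixed rate.

## VI. Comparison with Related Works

Setting $\alpha=0$ in LRDS gives nuclear norm recovery. Setting $\mu=0$ gives the batch method of [2]. Let $\mathcal R_1$ be the smaller of their optimally tuned worst-case risks over $\mathcal F$.

**Proposition 7.** *For complete data and $M\ge N$, every connected graph satisfies $\mathcal R_1\le CN^{1/3}\mathcal R_{\rm LRDS}$. On bounded-degree expanders, this order is attained for suitable $M,k,\delta,\sigma$.*

*Proof.* Proposition 1 with the zero profile and $a\to0$ shows that the nuclear norm alone attains risk $C\sigma^2kM\le Ck\Psi$.

Take $a=2\Psi/\delta$. If $h+\ell\ge kM$, this risk is already $O(\Psi)$. Otherwise $b_i<M$ for all $i>k$, and Hölder's inequality gives $\sum_{i>k}b_i\le(N/k)^{3/4}\ell$. Put $\theta=(N/k)^{1/2}$. By (4), (13) and (17), the choice $\mu=0$, $\alpha=\theta a$ has risk at most
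$$\theta a\delta+C\sigma^2\sum_ib_i(\theta a)\le\theta a\delta+C'\sigma^2(h+N+\theta\ell)\le C''\theta\Psi.$$
Since $\min\{k,(N/k)^{1/2}\}\le N^{1/3}$, Proposition 4 gives the first claim.

For the converse, we reuse the proof of Proposition 2 with two other test arrays.

- If $\mu=0$, take half the indicator of $\Gamma$, with $R=\min\{a\delta,\sigma^2|\Gamma|\}$.
- If $\alpha=0$, take the indicator of the first $m$ rows, with $R=\min\{a\delta,\sigma^2mM\}$.

Each array is admissible and satisfies (11), so the corresponding risk is at least $cR$.

On an expander with $N$ large, take $M=N^2$, $k=\lfloor N^{1/3}\rfloor$ and $\delta=\sigma^2M/N$. At $a=N$, (17) gives $h+\ell=O(M)$. Thus $\mathcal R_{\rm LRDS}=O(\sigma^2M)$. At $a=kN$, it gives $m=k$ and $|\Gamma|\ge cM\sqrt{N/k}\ge ckM$, while $a\delta=k\sigma^2M$. Both single-penalty risks are therefore at least $ck\sigma^2M$. Here the constants depend on the degree bound and the spectral gap. ∎

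This proves a quantitative form of the claim in [1] that the two penalties complement each other. It does not conflict with [8], which concerns measurement counts for noiseless recovery.

## VII. Conclusions

Under Gaussian noise and stable sampling of fixed density, the worst-case risk of LRDS is determined up to constants by the temporal bandwidths of the graph modes. LRDS is minimax optimal below spectral dimension four, which includes planar and three-dimensional grids. From dimension four onward, its worst-case loss is unbounded under every tuning, and reaches order $N^{1/7}$ on expanders. Restricting the same convex program to an explicit frequency subspace removes the loss. The sharp dependence on a vanishing sampling rate is not settled here.
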